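# A SHORT PROOF OF CONSISTENCY FOR THE DISCRETE LOG-CONCAVE MLE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the extendible-log-concave maximum likelihood estimator on $\mathbb{Z}^d$ converges almost surely, in the Hellinger distance and in every $l_k$ distance, for an independent sample from any distribution with a finite mean. The limit is the Kullback-Leibler projection of that distribution whenever the projection exists. This proves the consistency theorem of Jankowski and Tian (2018) in every case where its conclusion is defined, and removes its condition on the support. We also show that the projection can fail to exist under the hypotheses of that theorem, and we identify the limit of the estimator when this happens.

**Key words and phrases:** Consistency, Kullback-Leibler projection, log-concave, maximum likelihood estimation, misspecification, shape-constrained methods.

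## 1. Introduction

### 1.1. Consistency of log-concave estimators

One attraction of shape-constrained estimation is its stability when the constraint is wrong. For densities on $\mathbb{R}^d$, Cule and Samworth (2010) showed, under integrability conditions, that the log-concave maximum likelihood estimator (MLE) converges to the Kullback-Leibler (KL) projection of the true density. Their argument bounds the estimator from above and below, and derives an exponential envelope for it. Dümbgen, Samworth and Schuhmacher (2011) deduce consistency from continuity of the projection, using bounds on level sets and a selection theorem for concave functions under a common envelope.

For a probability mass function (PMF) on $\mathbb{Z}$, Balabdaoui et al. (2013) proved consistency along the lines of Cule and Samworth (2010). Jankowski and Tian (2018) introduced the extendible-log-concave class on $\mathbb{Z}^d$, see also Tian (2018). Their main result, Theorem 4, states that the MLE converges to the KL projection if the true PMF has a finite mean, finite entropy, and a support whose convex hull is closed. Envelopes are delicate in this setting: even for a single member of the class, a general exponential tail bound was obtained only recently, by Pafis (2026), using the flatness theorem.

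### 1.2. An approach through compactness

In this work, we enlarge the class by allowing total mass below one and convex extensions that are not closed. The enlarged class is compact, and maximizing the likelihood forces the mass back to one. Since $-\log q\ge0$ for any mass function $q$, convergence then follows from Fatou's lemma and the ordinary strong law of large numbers. No envelope, tightness estimate, uniform law of large numbers, or analysis of the support is needed. One separation argument identifies the limit with the projection onto the original class, when that projection exists.

This qualification cannot be removed. Theorems 1 and 2 of Jankowski and Tian (2018) assert that, under conditions on the support, the class is closed under limits and the projection exists. Section 2.3 gives a counterexample to both assertions. We therefore use none of the results of that paper. Its proofs appear in a supplement that we have not consulted, and the counterexample concerns the definitions and statements as printed.

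Several of our ingredients are classical. Proving consistency through compactness and semicontinuity goes back to Wald (1949) and Kiefer and Wolfowitz (1956), see also Bahadur (1971) for the use of sub-probability measures. We take the tent functions, and the use of geometric means for uniqueness, from Cule, Samworth and Stewart (2010). Our limit is an instance of the generalized reverse information projection of Csiszár and Matúš (2003). The induction behind Lemma 2 is the one used for lexicographic separation of convex sets (Klee (1956)).

Section 2 introduces the enlarged class, Section 3 treats the MLE, and Section 4 gives the consistency theorem. Complete proofs are in the Appendix.

## 2. Discrete Log-Concavity and Projections

A function $g:\mathbb{Z}^d\to\mathbb{R}\cup\{+\infty\}$ is **convex-extendible** if it agrees on $\mathbb{Z}^d$ with the supremum of its affine minorants (Murota and Shioura (2001)). Equivalently, it is the restriction to $\mathbb{Z}^d$ of the supremum of some family of affine functions. A PMF $p$ is **extendible-log-concave** (eLC) if $-\log p$ is convex-extendible, and $\mathcal{P}_0$ denotes the class of such PMFs.

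Sums run over $\mathbb{Z}^d$ unless stated otherwise. We write $u_+=\max(u,0)$ and $e^{-\infty}=0$. A PMF $r$ has a finite mean if $\sum_z\|z\|_\infty r(z)<\infty$.

### 2.1. A compact enlargement

**Definition 1.** *The class $\mathcal{Q}$ consists of all $q:\mathbb{Z}^d\to[0,1]$ such that $\sum_z q(z)\le1$ and $q=e^{-g}$ on $\mathbb{Z}^d$ for some convex $g:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$.*

Here $g$ need not be closed (that is, lower semicontinuous), and $g\equiv+\infty$ is allowed. Replacing $g$ by $g_+$ does not change $q$, so we may always take $g\ge0$. Clearly $\mathcal{P}_0\subset\mathcal{Q}$.

For a PMF $r$ and any $q:\mathbb{Z}^d\to[0,1]$, let

$$L(q,r)=-\sum_{z:\,r(z)>0}r(z)\log q(z)\in[0,\infty].$$

**Lemma 1.** *Let $q_n\in\mathcal{Q}$, and let $r_n,r$ be PMFs with $r_n\to r$ pointwise. Then a subsequence of $q_n$ converges pointwise to some $q\in\mathcal{Q}$ with $L(q,r)\le\limsup_n L(q_n,r_n)$.*

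**Proposition 1.** *Suppose that the PMF $r$ has a finite mean.*

1. *The function $L(\cdot,r)$ has a unique minimizer $r^*$ over $\mathcal{Q}$. This minimizer is a PMF, and $L(r^*,r)<\infty$.*
2. *Let $q_n\in\mathcal{Q}$, and let $r_n$ be PMFs with $r_n\to r$ pointwise. If $\limsup_n L(q_n,r_n)\le L(r^*,r)$, then $\sum_z|q_n(z)-r^*(z)|\to0$.*

### 2.2. Relationship with the KL projection

Let $p_0$ be a PMF with a finite mean. Summing the inequality $-p_0\log p_0\le-p_0\log q+q-p_0$ over the support of $p_0$ gives

$$L(p_0,p_0)\le L(q,p_0),\qquad q\in\mathcal{Q}.\tag{2.1}$$

Thus $p_0^*=p_0$ if $p_0\in\mathcal{Q}$. Taking $q=p_0^*$ in (2.1) also shows that the entropy $L(p_0,p_0)$ is automatically finite, so that

$$\rho_{KL}(p\,\|\,p_0)=\sum_z p_0(z)\log\frac{p_0(z)}{p(z)}=L(p,p_0)-L(p_0,p_0).$$

A **KL projection** $\widehat p_0$ is a minimizer of this divergence, or equivalently of $L(\cdot,p_0)$, over $\mathcal{P}_0$.

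To compare $\mathcal{P}_0$ with $\mathcal{Q}$, we need affine minorants. If a convex function is not closed, there may be no affine minorant through a given point below its graph. There is, however, an affine function through that point which is nearly a minorant on average.

**Lemma 2.** *Let $p_0$ be a PMF with a finite mean, and let $g:\mathbb{R}^d\to[0,\infty]$ be convex. For any $y\in\mathbb{Z}^d$, any real $t<g(y)$, and any $\varepsilon>0$, there is an affine function $a$ such that*

$$a(y)=t\qquad\text{and}\qquad\sum_z p_0(z)\{a(z)-g(z)\}_+<\varepsilon.$$

It follows that enlarging the class does not lower the infimum.

**Theorem 1.** *If the PMF $p_0$ has a finite mean, then*

$$\inf_{p\in\mathcal{P}_0}L(p,p_0)=L(p_0^*,p_0).$$

*Consequently, a KL projection $\widehat p_0$ exists if and only if $p_0^*\in\mathcal{P}_0$, and in that case $\widehat p_0=p_0^*$.*

By Proposition 1, every sequence in $\mathcal{P}_0$ along which the divergence tends to its infimum converges to $p_0^*$, whether or not the infimum is attained.

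### 2.3. An example with no projection

Let $d=2$ and, with $C$ a normalizing constant, let

$$p_0(z)=\begin{cases}Ce^{-2k}&z=(0,k),\ k\ge0,\\ Ce^{-k}&z=(1,k),\ k\ge0,\\ 0&\text{otherwise.}\end{cases}$$

This PMF has a finite mean and finite entropy. The convex hull of its support is the closed set $H=[0,1]\times[0,\infty)$, and the support is exactly $H\cap\mathbb{Z}^2$.

Define $g_j(x)=\max(x_2,\,2x_2-jx_1)$ on $H$, and $g_j=+\infty$ elsewhere. As $j\to\infty$, these closed convex functions decrease to a convex function $g$ with $g(0,k)=2k$ and $g(1,k)=k$ for $k\ge0$. Hence $p_0=Ce^{-g}\in\mathcal{Q}$, and $p_0^*=p_0$ by (2.1).

Now suppose that $\alpha+\beta_1z_1+\beta_2z_2\le g(z)$ on $\mathbb{Z}^2$. Taking $z=(0,0)$ gives $\alpha\le0$, and taking $z=(1,k)$ with $k\to\infty$ gives $\beta_2\le1$. Every affine minorant is therefore at most $1$ at $(0,1)$, whereas $g(0,1)=2$. Thus $p_0\notin\mathcal{P}_0$.

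By Theorem 1, $p_0$ has no KL projection, contrary to Theorem 2 of Jankowski and Tian (2018). Moreover, the PMFs proportional to $e^{-g_j}$ are eLC and converge pointwise to $p_0$, contrary to their Theorem 1.

## 3. Maximum Likelihood Estimation

Let $X_1,X_2,\ldots$ be independent with common PMF $p_0$, and let $\overline p_n$ be the empirical PMF of the first $n$ observations. Since

$$L(q,\overline p_n)=-\frac1n\sum_{i=1}^n\log q(X_i),$$

maximizing the likelihood is the same as minimizing $L(\cdot,\overline p_n)$. The enlargement has no effect on this problem.

**Proposition 2.** *For every sample, the likelihood has a unique maximizer $\widehat p_n$ over $\mathcal{P}_0$, and $\widehat p_n$ also maximizes the likelihood over $\mathcal{Q}$.*

## 4. Asymptotic Properties

For PMFs $p$ and $q$, let $l_k(p,q)$ be the $l_k$ norm of $p-q$, and define the Hellinger distance by $h^2(p,q)=\frac12\sum_z\{\sqrt{p(z)}-\sqrt{q(z)}\}^2$.

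**Theorem 2.** *Let $p_0$ be a PMF on $\mathbb{Z}^d$ with $\sum_z\|z\|_\infty p_0(z)<\infty$. Then, almost surely,*

$$l_k(\widehat p_n,p_0^*)\to0\quad\text{for all }1\le k\le\infty,\qquad\text{and}\qquad h(\widehat p_n,p_0^*)\to0.$$

*If the KL projection $\widehat p_0$ onto $\mathcal{P}_0$ exists, then $\widehat p_n\to\widehat p_0$ almost surely in each of these distances.*

The last assertion is Theorem 4 of Jankowski and Tian (2018), whose statement presupposes that $\widehat p_0$ exists, without its assumptions on the entropy and the support. The first assertion supplies the limit when $\widehat p_0$ does not exist. In the example of Section 2.3, the MLE converges to $p_0$ itself, although $p_0$ is not eLC.

**Remark 1** (An alternative definition). One could instead redefine the eLC class to consist of all PMFs in $\mathcal{Q}$. By Proposition 2, the MLE is unchanged. By Proposition 1, every $p_0$ with a finite mean then has a unique KL projection, namely $p_0^*$. Under this definition the original consistency theorem holds as worded, and its proof needs neither Lemma 2 nor Theorem 1.

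## Appendix

We use two facts from finite-dimensional convex analysis.

**(C1)** If $K$ is a nonempty convex set and $v_0\notin K$, there is a vector $u\ne0$ with $u^T(v-v_0)\le0$ for all $v\in K$ (Rockafellar (1970, Theorem 11.3)).

**(C2)** A closed convex function $\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is the supremum of its affine minorants (Rockafellar (1970, Theorem 12.1)).

### A. Proofs for Section 2

**Proof of Lemma 1.** By a diagonal argument, pass to a subsequence along which $q_n\to q$ pointwise. Write $q_n=e^{-g_n}$ with $g_n\ge0$ convex. Along this subsequence, $g=\limsup_n g_n$ is convex and nonnegative, and $q=e^{-g}$ on $\mathbb{Z}^d$. Fatou's lemma gives $\sum_zq(z)\le1$, so $q\in\mathcal{Q}$.

All terms of $L(q_n,r_n)$ are nonnegative, and $-r_n(z)\log q_n(z)\to-r(z)\log q(z)$ in $[0,\infty]$ whenever $r(z)>0$. A second application of Fatou's lemma gives the inequality. $\square$

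**Proof of Proposition 1.** The infimum of $L(\cdot,r)$ over $\mathcal{Q}$ is finite, as is seen from the PMF proportional to $e^{-\|z\|_\infty}$. Lemma 1, applied to a minimizing sequence with $r_n=r$, shows that it is attained.

Let $q$ be a minimizer, with total mass $m\in(0,1]$. Then $q/m\in\mathcal{Q}$ and $L(q/m,r)=L(q,r)+\log m$, which forces $m=1$. If $q'$ is also a minimizer, then $\sqrt{qq'}$ lies in $\mathcal{Q}$ and has the same value of $L(\cdot,r)$, so it too has mass one. Hence $\sum_z\{\sqrt{q(z)}-\sqrt{q'(z)}\}^2=1+1-2=0$. This proves the first part.

For the second part, Lemma 1 shows that every subsequence of $q_n$ has a further subsequence converging pointwise to a minimizer, which must be $r^*$. Thus $q_n\to r^*$ pointwise. Since $\sum_zq_n(z)\le1=\sum_zr^*(z)$, dominated convergence gives

$$\sum_z|q_n(z)-r^*(z)|\le2\sum_z\{r^*(z)-q_n(z)\}_+\to0.\qquad\square$$

**Proof of Lemma 2.** For an affine subspace $V$ containing $y$, let

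$$D_V(a)=\sum_{z\in V\cap\mathbb{Z}^d}p_0(z)\{a(z)-g(z)\}_+.$$

We show by induction on $\dim V$ that some affine function $a$ on $\mathbb{R}^d$ has $a(y)=t$ and $D_V(a)<\varepsilon$. The lemma is the case $V=\mathbb{R}^d$.

If $V=\{y\}$, or if $g\equiv+\infty$ on $V$, take $a\equiv t$. Otherwise apply (C1), within $V\times\mathbb{R}$, to the point $(y,t)$ and the epigraph of $g$ over $V$. This gives $b\in V-y$ and $c\in\mathbb{R}$, not both zero, such that

$$b^T(x-y)\le c(s-t)\qquad\text{for all }x\in V\text{ and all real }s\ge g(x).$$

Letting $s\to\infty$ shows that $c\ge0$. If $c>0$, then $a(x)=t+b^T(x-y)/c$ is at most $g$ on $V$, and $D_V(a)=0$.

If $c=0$, then $W=\{x\in V:b^T(x-y)=0\}$ has smaller dimension than $V$. Choose $a$ with $a(y)=t$ and $D_W(a)<\varepsilon$, and for $j\ge1$ put

$$a_j(x)=a(x)+j\,b^T(x-y).$$

Then $a_j=a$ on $W$, and in particular $a_j(y)=t$. At each $z\in V\setminus W$, either $g(z)=+\infty$ or $b^T(z-y)<0$. In both cases $\{a_j(z)-g(z)\}_+$ is at most $|a(z)|$ and tends to zero. As $p_0$ has a finite mean, dominated convergence gives $D_V(a_j)\to D_W(a)<\varepsilon$. Any sufficiently large $j$ will do. $\square$

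**Proof of Theorem 1.** Write $p_0^*=e^{-g}$ with $g\ge0$ convex. Fix $\varepsilon>0$, and choose numbers $\varepsilon_y>0$, $y\in\mathbb{Z}^d$, with sum $\varepsilon$. For each $y$, Lemma 2 provides an affine function $a_y$ with

$$e^{-a_y(y)}=p_0^*(y)+\varepsilon_y\qquad\text{and}\qquad\sum_zp_0(z)\{a_y(z)-g(z)\}_+<\varepsilon_y.$$

Let $f=\sup_ya_y$. Since $f(y)\ge a_y(y)$ and $f\le g+\sum_y(a_y-g)_+$, we have

$$m:=\sum_ye^{-f(y)}\le1+\varepsilon\qquad\text{and}\qquad\sum_{z:\,p_0(z)>0}p_0(z)f(z)\le L(p_0^*,p_0)+\varepsilon.$$

The first bound shows that $f$ is bounded below on $\mathbb{Z}^d$, so the second sum is well defined. The second bound shows that $m>0$. As $f+\log m$ is a supremum of affine functions, $p=e^{-f}/m$ belongs to $\mathcal{P}_0$, and

$$L(p,p_0)\le L(p_0^*,p_0)+\varepsilon+\log m\le L(p_0^*,p_0)+2\varepsilon.$$

Together with $\mathcal{P}_0\subset\mathcal{Q}$, this proves the identity. The remaining claims follow because $p_0^*$ is the only minimizer over $\mathcal{Q}$. $\square$

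### B. Proofs for Sections 3 and 4

**Proof of Proposition 2.** By Proposition 1, $L(\cdot,\overline p_n)$ has a unique minimizer $q=e^{-g}$ over $\mathcal{Q}$, and $g$ is finite at the observations. The set

$$\operatorname{conv}\{(X_i,g(X_i)):1\le i\le n\}+\big(\{0\}\times[0,\infty)\big)$$

is the sum of a polytope and a closed vertical ray, and so is the epigraph of a closed convex function $\tau$. Convexity of $g$ gives $\tau\ge g$, with equality at each $X_i$. Hence $e^{-\tau}$ belongs to $\mathcal{Q}$ and has the same likelihood as $q$. By uniqueness, $q=e^{-\tau}$ on $\mathbb{Z}^d$, so $q\in\mathcal{P}_0$ by (C2). Since $\mathcal{P}_0\subset\mathcal{Q}$, the result follows with $\widehat p_n=q$. $\square$

**Proof of Theorem 2.** By the strong law of large numbers, almost surely, $\overline p_n(z)\to p_0(z)$ for every $z\in\mathbb{Z}^d$ and $L(p_0^*,\overline p_n)\to L(p_0^*,p_0)$. On this event, Proposition 2 gives

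$$L(\widehat p_n,\overline p_n)\le L(p_0^*,\overline p_n)\to L(p_0^*,p_0).$$

The second part of Proposition 1 now yields $l_1(\widehat p_n,p_0^*)\to0$. Convergence in the other distances follows from $l_k\le l_1$ and $2h^2\le l_1$. Finally, if $\widehat p_0$ exists, it equals $p_0^*$ by Theorem 1. $\square$
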